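# Symmetries and clocks: exact identification in continuous-time reinforcement learning with degenerate noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous-time reinforcement learning (CTRL), an unknown stochastic differential equation must be controlled using transitions recorded at a step $\Delta t$. Different equations can produce the same transitions. Existing methods, including Optimal-PhiBE, therefore accept a discretization error that no amount of data removes. We show that this ambiguity is very restricted.

Consider a real-analytic diffusion with a stationary law that is not confined to an analytic hypersurface. The noise may have any rank, including zero, and no bracket condition is imposed. For all but countably many noise intensities and almost every $\Delta t$, however large, the generator of any analytic diffusion with the same transitions commutes with the true generator. The transitions then determine the Hamilton–Jacobi–Bellman equation exactly if the system has no symmetry, or if $\Delta t$ is below a threshold depending only on the dimension and a bound on the coefficients. Deterministic clocks show that neither the exceptional steps nor the stationarity assumption can be omitted.

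For a class of smooth systems without clocks, containing all uniformly hypoelliptic ones, we also prove that the two moments used by first-order Optimal-PhiBE stably determine the dynamics at every small step.

## 1. Introduction

A robot, a patient or a market keeps evolving between measurements. CTRL models such a system by a controlled stochastic differential equation (SDE) with unknown coefficients. It asks for the optimal feedback policy given only transitions recorded at a step $\Delta t$.

Zhu, Zhang and Zhang [21] point out that these transitions need not determine the SDE, because a rotation that completes a full turn between observations leaves no trace. Their Optimal-PhiBE bypasses identification by inserting conditional moments of the increments into the Hamilton–Jacobi–Bellman (HJB) equation. It covers deterministic and degenerate dynamics, and it is exact for the scalar undiscounted linear-quadratic regulator (LQR). In general it leaves an error at fixed $\Delta t$. Later work cites the same example as a reason not to attempt identification [6, 20].

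This leaves open how much information sampling actually destroys. The question is hardest for degenerate dynamics, where the transition law may have no density and the generator need not have a useful spectral decomposition. We prove that, for analytic systems with a nondegenerate stationary regime, the example of [21] shows the only kind of ambiguity present at a typical step: *an alias must be a symmetry of the true dynamics*.

The proof studies the differential operators that commute with the transition operator $P_T$. On the support of an ergodic measure, the relevant ones form a space whose dimension is bounded independently of $T$. The union of these spaces over the multiples of $T$ is therefore finite-dimensional, and it is unchanged by rational rescaling of $T$. A zero–one law makes it independent of $T$, which forces its elements to commute with the generator.

### 1.1. Related Work

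**1.1.1. Discretization error in CTRL.** PhiBE was introduced for policy evaluation in [19] and for control in [21]. The finite-sample theory in [15, 16] keeps a discretization term that does not decrease with the sample size.

**1.1.2. Identification from sampled data.** Aliasing in linear models goes back to [12, 4]. Hansen and Scheinkman [5] showed that it does not occur among reversible processes. They also introduced the commutation of the generator with the transition operator as a moment condition, and that identity is our starting point.

Nonparametric results at a fixed step cover scalar diffusions [3] and reversible elliptic diffusions [11]. Other results use random observation times [2] or a suitable Koopman-invariant subspace of a deterministic system [18]. Yu and Li [17] identify elliptic diffusions from marginals observed on a whole time interval, using, as we do, a spanning condition on jets. We know of no earlier theorem for general irreversible degenerate diffusions at one fixed step.

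**1.1.3. Degenerate diffusions.** The splitting of a degenerate diffusion into a hypoelliptic motion along leaves and a deterministic motion across them is taken from [8, 1]. We also use the Kusuoka–Stroock gradient bounds in the form given in [10].

### 1.2. Contributions

- We prove that aliases commute with the true generator at almost every step, with no ellipticity, reversibility or smallness assumption (Theorem 3.1).
- We deduce exact identification of the optimal value and the optimal policies, for every reward and discount (Theorem 3.2 and Corollary 3.3).
- We show that deterministic clocks create other aliases, which can change the optimal policy (Proposition 2.1).
- When clocks are excluded, we invert the first-order PhiBE coefficients at every small step (Theorem 4.1).

### 1.3. Organization

Section 2 gives the setting. Sections 3 and 4 state the results, and Section 5 gives a consistent algorithm. The proofs are in Appendix A.

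## 2. The Problem Setting and two sources of aliasing

### 2.1. Classical Optimal Control Setting

The state space $\mathbb S$ is $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and the action space $\mathcal A$ is a compact metric space. The state follows
$$ds_t=b(s_t,a_t)\,dt+\sigma(s_t,a_t)\,dB_t,$$
with coefficients continuous in $a$. Put $\Sigma=\sigma\sigma^\top$ and $\mathcal L_{b,\Sigma}=b\cdot\nabla+\frac12\Sigma:\nabla^2$. For a reward $r$ and a discount $\beta>0$, the optimal value solves
$$\beta V^*=\sup_{a\in\mathcal A}\{r+\mathcal L_{b,\Sigma}V^*\}.\tag{1}$$

For a fixed action we use the Stratonovich form. A **model** is a finite family of vector fields $X_0,\dots,X_n\in C_b^\infty$, meaning that they are bounded together with all derivatives. Its generator is
$$X_0+\tfrac12\sum_{j\ge1}X_j^2=\mathcal L_{b,\Sigma},\qquad \sigma=(X_1,\dots,X_n).$$
The model is **analytic** if the fields are real-analytic. We write $\mathcal M_K$ for the models with $\|b\|_{C^2}+\|\sigma\|_{C^2}\le K$.

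### 2.2. CTRL Setting

As in [21], each action is held for a time $\Delta t$, and states and instantaneous rewards are recorded. Unlimited data reveal $r$ and, for each action, the operator
$$P_{\Delta t}f(s)=\mathbb E[f(s_{\Delta t})\mid s_0=s].$$
An **alias** at step $\Delta t$ is any model with the same $P_{\Delta t}$. We often refer to a model by its generator.

### 2.3. Symmetries

A **symmetry** of a generator $\mathcal L$ is an operator $\mathcal L_{u,S}$ that commutes with $\mathcal L$. The symmetric matrix $S$ need not be nonnegative.

If a vector field $Z$ is a symmetry whose flow has period one, then $\mathcal L+Z/\Delta t$ has the same transitions as $\mathcal L$ at step $\Delta t$. The example in [21, Section 2.3] adds a rotation to a radial contraction and is of this kind.

### 2.4. Clocks

A **clock** of period $\tau$ is a smooth map $\vartheta:\mathbb S\to\mathbb R/\tau\mathbb Z$ with bounded derivatives such that $X_0\vartheta=1$ and $X_j\vartheta=0$ for $j\ge1$.

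**Proposition 2.1.**

(a) *Let $\vartheta$ be a clock and let $\Delta t\in\tau\mathbb N$. If $h$ is smooth, positive, nonconstant and of mean one on $\mathbb R/\tau\mathbb Z$, then $h(\vartheta)^{-1}\mathcal L$ is an alias that does not commute with $\mathcal L$.*

(b) *For all $\Delta t,\beta>0$ there are two analytic controlled systems on $\mathbb R^2$, with the same transitions and reward, such that every feedback policy loses a fixed positive amount in one of them.*

The system $dx=dt$, $dy=dB_t$ on $\mathbb R^2$ has clocks of every period. On $\mathbb T^2$ it has a clock of period $1/q$ for every $q\in\mathbb N$, so it has noncommuting aliases at every rational step. They form an infinite-dimensional family and can be arbitrarily close to the true model.

## 3. Identification at almost every step

### 3.1. Main results

**Assumption 1.** The model $X_0,\dots,X_n$ is analytic. It has an invariant probability measure whose support is not contained in the zero set of a nonzero analytic function.

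The condition on the measure holds in each of the following cases:

- The state space is $\mathbb T^d$ and Hörmander's condition holds.
- The state space is $\mathbb T^d$ and all the fields are divergence-free, with noise of any rank.
- Some invariant probability measure has a support of Hausdorff dimension greater than $d-1$.

For a noise intensity $\varepsilon>0$, let
$$\mathcal L=X_0+\frac\varepsilon2\sum_{j\ge1}X_j^2 .$$
Call $\Delta t$ **nonresonant** if every analytic alias at step $\Delta t$ commutes with $\mathcal L$.

**Theorem 3.1.** *Let Assumption 1 hold.*

(a) *There is a countable set $\mathcal E$ such that, for every $\varepsilon\notin\mathcal E$, almost every $\Delta t\in(0,\infty)$ is nonresonant.*

(b) *If the measure in Assumption 1 is ergodic, then for every $\varepsilon>0$ the resonant steps lie in a set of Lebesgue density zero at $\Delta t=0$.*

Section 2.4 shows that the resonant steps can be dense. It also shows that every step can be resonant when there is no invariant probability measure.

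**Theorem 3.2.** *Let Assumption 1 hold, let $\Delta t$ be nonresonant, and let $\mathcal L'$ be an analytic alias.*

(a) *There is $\Delta_0(d,K)>0$ such that $\mathcal L'=\mathcal L$ whenever both models lie in $\mathcal M_K$ and $\Delta t\le\Delta_0(d,K)$.*

(b) *Suppose that $\varepsilon\notin\mathcal E$, that $\Sigma\not\equiv0$, and that every analytic symmetry is a constant multiple of $\mathcal L$. Then $\mathcal L'=\mathcal L$.*

(c) *If $\Sigma\equiv0$, the analytic aliases are exactly the fields $X_0+Z$, where $Z\in C_b^\infty$ is analytic, commutes with $X_0$, and has the identity as its time-$\Delta t$ map.*

The threshold in (a) involves no lower bound on the noise. Parts (b) and (c) require no bound on the step or on the size of the alias.

**Corollary 3.3.** *Let Assumption 1 hold for every action. For all $\varepsilon$ outside a countable set and almost every $\Delta t$, the discrete-time data determine equation (1), and hence the optimal value and the optimal policies for every reward and discount,*

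- *among analytic systems in $\mathcal M_K$, if the true system lies in $\mathcal M_K$ and $\Delta t\le\Delta_0(d,K)$;*
- *among all analytic systems, if every action satisfies the hypothesis of Theorem 3.2(b).*

*Proof.* Apply Theorems 3.1 and 3.2 to a countable dense set of actions, and use continuity in $a$. ∎

**Remark 3.4.** The set $\mathcal E$ enters only through a weak form of backward uniqueness (Lemma A.3). It can be taken empty for noise-free systems, and for uniformly elliptic systems, whose semigroups are analytic in time. We do not know whether it is ever needed. We also do not know whether Theorem 3.1 holds for merely smooth models.

### 3.2. An example with one noisy coordinate

The absence of symmetries is typical even for noise of rank one.

**Proposition 3.5.** *Let $d\ge2$ and $\mathcal L=b\cdot\nabla+\frac\varepsilon2\partial_1^2$, with $b$ analytic. There is a nonzero polynomial $\Pi$ in finitely many derivatives of $b$ at the origin with the following property. If $\Pi\ne0$, then for every $\varepsilon>0$ all analytic symmetries are constant multiples of $\mathcal L$.*

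## 4. Inverting the first-order PhiBE coefficients

In this section $\mathbb S=\mathbb R^d$ and $\varepsilon=1$. Neither analyticity nor stationarity is assumed. First-order Optimal-PhiBE replaces $\theta=(b,\Sigma)$ by
$$\hat\theta(s)=\frac1{\Delta t}\,\mathbb E\Big[\big(s_{\Delta t}-s,\ (s_{\Delta t}-s)(s_{\Delta t}-s)^\top\big)\,\Big|\,s_0=s\Big].$$
Let $\mathcal B$ consist of $X_1,\dots,X_n$ and all iterated Lie brackets of $X_0,\dots,X_n$ of length at least two.

**Assumption 2.** There is a finite subset of $\mathcal B$ such that every element of $\mathcal B$, and also $X_0$, is a linear combination of its members with $C_b^\infty$ coefficients.

Every element of $\mathcal B$ annihilates a clock, so Assumption 2 excludes clocks, even local ones. It follows from the uniform parabolic Hörmander condition. It is weaker than that condition, since $\mathcal B$ need not span $\mathbb R^d$.

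**Theorem 4.1.** *Let Assumption 2 hold. For every $K$ there are $\Delta_1>0$ and $C<\infty$ such that, for all $\Delta t\le\Delta_1$ and every model in $\mathcal M_K$ with coefficients $\theta'$,*
$$\|\theta'-\theta\|_\infty\le C\,\|\hat\theta'-\hat\theta\|_{C^2}.$$

For these systems the moments that Optimal-PhiBE already computes determine the exact HJB coefficients.

**Remark 4.2.** Using $\hat\theta$ without inverting it is not exact even for the undiscounted LQR when $d\ge2$. The multidimensional statement in [21, Section 4.4] therefore needs a further hypothesis.

In the notation of that paper, take $B=I$, $R=-I$, $A=\operatorname{diag}(-1,-2)$ and $Q_{12}\ne0$. The optimal gain is the symmetric solution $P$ of $Q+P^2+AP+PA=0$, so $P_{12}\ne0$. The first-order PhiBE gain is $M\hat P$, where $\hat P$ is symmetric and $M=(A\Delta t)^{-1}(e^{A\Delta t}-I)$ is diagonal with distinct entries. Since $M^{-1}P$ is not symmetric, the two gains differ.

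## 5. A consistent algorithm at a fixed step

Let $\mathbb S=\mathbb T^d$, let $\mathcal A$ be finite, and let $r$ be a known continuous reward. Let $\Theta$ consist of the controlled systems with $n$ noise fields whose fields extend holomorphically to a fixed strip with a fixed bound. Assume that the true system lies in $\Theta$. For each action, observe $M$ independent transitions $(s^l,\tilde s^l)$ with $s^l$ uniform.

**Step 1.** For $p,q\in\mathbb Z^d$, compute $\hat c_{a,p,q}=M^{-1}\sum_l e^{2\pi i(p\cdot s^l+q\cdot\tilde s^l)}$.

**Step 2.** Choose a system in $\Theta$ whose corresponding expectations $c_{a,p,q}$ minimize $\sum_{a,p,q}2^{-|p|-|q|}|c_{a,p,q}-\hat c_{a,p,q}|$.

**Step 3.** Solve (1) for this system, obtaining $\hat V_M$.

**Corollary 5.1.** *At any step at which Corollary 3.3 identifies the true system within $\Theta$, the fitted coefficients converge uniformly to $(b,\Sigma)$ and $\|\hat V_M-V^*\|_\infty\to0$, almost surely.*

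*Proof.* By Montel's theorem $\Theta$ is compact in $C^\infty$. The numbers $c_{a,p,q}$ and the value function depend continuously on the fields. By the strong law of large numbers, every limit point of the fitted systems has the true transitions. It therefore has the true coefficients and value function. ∎

## Appendix A. Proofs

We use these standard facts from [9]. A model generates a stochastic flow of diffeomorphisms $\psi_t$ whose spatial derivatives have all moments, with locally uniform bounds. The semigroup $P_tf=\mathbb E[f\circ\psi_t]$ preserves $C_b^\infty$, and also the smooth functions with polynomially bounded derivatives. It commutes with the generator on both classes. On $\mathcal M_K$ one has $\|P_tf\|_{C^2}\le C(d,K)\|f\|_{C^2}$ for $t\le1$.

Put $m=d(d+3)/2$. We identify an operator $D=\mathcal L_{u,S}$ with its coefficient vector $w=(u,S):\mathbb S\to\mathbb R^m$.

### A.1. Proof of Theorem 3.1

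Let $\mathcal I(x)$ be the span at $x$ of the family $\mathcal B$ from Section 4. Let $k$ be its maximal dimension, and let $\Omega$ be the open set where this dimension is attained. Some nonzero analytic function vanishes on $\mathbb S\setminus\Omega$.

By Frobenius' theorem, $\mathcal I$ defines an analytic foliation of $\Omega$ by connected $k$-dimensional leaves. If $k=0$, the leaves are points. A *box* is a product chart $(y,z)$ in which the leaves are unions of plaques $\{z=\text{const}\}$. Let $\phi_t$ be the flow of $X_0$. None of these objects depends on $\varepsilon$.

The proof rests on four lemmas, proved in Sections A.2–A.5.

**Lemma A.1.** *The flow $\phi_t$ maps leaves to leaves. Almost surely, $\psi_t(\Omega)=\Omega$ and $\psi_t$ maps each leaf $F$ smoothly into $\phi_t(F)$. For $T>0$ and $x\in F$, the law of $\psi_T(x)$ has a density $p(x,x')$ with respect to the volume on $\phi_T(F)$, and $p$ is smooth on $F\times\phi_T(F)$.*

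Let $\mathfrak D$ be the vector space of operators $\mathcal L_{u,S}$ with analytic $C_b^\infty$ coefficients that have, in every box, the form
$$D=D^\parallel+\gamma(z)\cdot\nabla_z,\tag{2}$$
where $D^\parallel$ contains only $y$-derivatives. If $\gamma$ vanishes at one point of a leaf, it vanishes on the whole leaf by connectedness. We then call $D$ *tangent* to that leaf. Define
$$\mathcal C(T)=\{D\in\mathfrak D:\ DP_Tf=P_TDf\ \text{ for all }f\in C_c^\infty\}.$$
The identity extends to $f\in C_b^\infty$ by cutoffs. Hence
$$\mathcal C(T)\subset\mathcal C(jT)\qquad(j\in\mathbb N).\tag{3}$$

**Lemma A.2.** *If $\mathcal L'$ is an analytic alias at step $\Delta t$, then $\mathcal L'-\mathcal L\in\mathcal C(\Delta t)$.*

Let $\nu$ be an ergodic invariant probability measure of the model at intensity one, with $\nu(\Omega)=1$. Let $(\zeta_t)_{t\in\mathbb R}$ be the corresponding stationary process. The semigroup $P_t$ continues to refer to intensity $\varepsilon$.

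For an open set $U$, call $x$ *visible through $U$* at time $T$ if the $3$-jets at $x$ of the functions $P_Tf$, $f\in C_c^\infty(U)$, fill the whole jet space. This is an open condition on $(T,x)$. Call $T$ *admissible for $\nu$* if:

1. the shift of $\zeta$ by $T$ is ergodic;
2. $\nu$-almost every point is visible through $\mathbb S$ at time $T$;
3. the points visible through $\Omega$ at time $T$ have positive $\nu$-measure.

**Lemma A.3.** *For all $\varepsilon$ outside a countable set, almost every $T>0$ is admissible. For every $\varepsilon$ there is $T_0>0$ such that all but countably many $T\le T_0$ are admissible.*

**Lemma A.4.** *If $T$ is admissible, the restrictions to $\operatorname{supp}\nu$ of the coefficient vectors in $\mathcal C(T)$ form a space of dimension at most $N=m+m^2(m+1)$.*

We now prove part (a).

*Step 1: reduction to ergodic measures.* Let $\mu$ be the measure in Assumption 1, and fix a countable base of open subsets of $\Omega$. For each basic set charged by $\mu$, choose an ergodic component of $\mu$ that charges it. This gives countably many ergodic measures $\nu_i$, and $\nu_i(\Omega)=1$ because $\Omega$ is invariant.

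The closure of the union of their supports contains $\Omega\cap\operatorname{supp}\mu$. Multiplying by a nonzero analytic function that vanishes off $\Omega$, and using Assumption 1, we obtain:
$$\text{an analytic function that vanishes on every }\operatorname{supp}\nu_i\text{ is zero.}\tag{4}$$

Let $\mathcal E$ be the union over $i$ of the countable sets in Lemma A.3. Fix $\varepsilon\notin\mathcal E$ and one measure $\nu=\nu_i$, and put $Y=\operatorname{supp}\nu$. The closed set $Y$ is invariant for the diffusion at intensity one. By the support theorem [14], the support of the path law does not depend on the intensity. So $Y$ is invariant at intensity $\varepsilon$ as well.

*Step 2: a zero–one law.* Define
$$\mathcal U(T)=\bigcup_{j\ge1}\{w|_Y:\ w\in\mathcal C(j!\,T)\}\subset C(Y;\mathbb R^m).$$
By (3), the union is increasing and $\mathcal U(qT)=\mathcal U(T)$ for every rational $q>0$. For almost every $T$, all multiples of $T$ are admissible. Lemma A.4 then gives $\dim\mathcal U(T)\le N$, so $\mathcal U(T)$ is closed for locally uniform convergence.

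Let $O$ belong to a countable base of $C(Y;\mathbb R^m)$, and put
$$E_O=\{T:\mathcal U(T)\cap O\ne\emptyset\}.$$
The space $\mathfrak D$ is a Borel subset of the Polish space $C^\infty(\mathbb S;\mathbb R^m)$, and the commutation identity is a closed condition on $(T,w)$. Thus $E_O$ is the projection of a Borel set and is Lebesgue measurable. It is invariant under multiplication by positive rationals, so it is null or conull.

A closed set is determined by the basic open sets it meets. Hence there are a conull set $G_\nu$ and a space $\mathcal U$ such that $\mathcal U(T)=\mathcal U$ for all $T\in G_\nu$.

*Step 3: differentiation in time.* Let $\Delta t\in G_\nu$ and $D\in\mathcal C(\Delta t)$. Consider the closed subset of $(0,\infty)$
$$Z=\{t:\ DP_tf=P_tDf\text{ on }Y\text{ for all }f\in C_c^\infty\}.$$
Since $Y$ is invariant, this condition involves only the values of the coefficients of $D$ on $Y$. For each $T\in G_\nu$, those values agree with the values of an element of some $\mathcal C(j!\,T)$, and so $j!\,T\in Z$. Countably many dilates of $Z$ therefore cover $G_\nu$, and $Z$ has positive measure.

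Choose an admissible $t\in Z$ that is not isolated in $Z$. Differentiating along $Z$ gives
$$D\mathcal LP_tf=\mathcal LP_tDf\quad\text{on }Y.$$
The function $g=DP_tf-P_tDf$ vanishes on the invariant set $Y$, so $\mathcal Lg=0$ on $Y$. Combining the two identities,
$$[D,\mathcal L]P_tf=0\quad\text{on }Y\qquad\text{for all }f\in C_c^\infty .$$
The commutator has order at most three. By visibility, its coefficients vanish $\nu$-almost everywhere, and hence on $Y$.

Now let $\Delta t\in\bigcap_iG_{\nu_i}$. By (4), every $D\in\mathcal C(\Delta t)$ commutes with $\mathcal L$. Lemma A.2 completes the proof of (a).

For part (b), take $\nu=\mu$. Restriction to $\operatorname{supp}\nu$ is injective on analytic functions. By Lemmas A.3 and A.4, $\mathcal C(T)$ is then finite-dimensional for almost every $T\le T_0$. Fix such a $T$.

Let $\mathcal C_0\subset\mathfrak D$ consist of the operators that commute with $\mathcal L$. Differentiating $u\mapsto P_uDP_{t-u}f$ shows that $\mathcal C_0\subset\mathcal C(t)$ for all $t$. Suppose that $\mathcal C(T/j)\ne\mathcal C_0$ for infinitely many $j$. For these $j$, choose unit vectors $D_j\in\mathcal C(T/j)$ in a fixed complement of $\mathcal C_0$ in $\mathcal C(T)$. The grids $(T/j)\mathbb N$ become dense, so a limit point of the $D_j$ commutes with every $P_t$. It then lies in $\mathcal C_0$, which is a contradiction.

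The measurable set $R=\{t:\mathcal C(t)\ne\mathcal C_0\}$ thus satisfies $\mathbf 1_R(T/j)\to0$ for almost every $T\le T_0$. Dominated convergence gives $j\,|R\cap(0,T_0/j)|\to0$. By Lemma A.2, $R$ contains all resonant steps. ∎

### A.2. Proof of Lemma A.1

Let $W$ be a constant linear combination of $X_0,\dots,X_n$, and let $X\in\mathcal B$. The curve $t\mapsto((e^{tW})^*X)(x)$ is analytic, and all its derivatives at zero lie in $\mathcal I(x)$. Hence $e^{tW}$ preserves $\mathcal I$, the set $\Omega$ and the foliation.

Replace the Brownian motion by its piecewise linear interpolations. Along a subsequence, the resulting flows $\psi^j$ converge almost surely to $\psi$, locally uniformly in $(t,x)$ [9, Section 5.7]. All these maps are homeomorphisms, so the inverses converge too. Each $\psi^j_t$ is a composition of maps $e^{uW}$. Therefore $\psi_t$ and its inverse preserve the closed set $\mathbb S\setminus\Omega$.

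Put $X_j^t=\phi_t^*X_j$ for $j\ge1$. These fields are tangent to the leaves, and $\phi_{-t}\psi^j_t(x)$ is driven by them alone. In any box, the $z$-coordinate of this point is thus locally constant in $(t,x)\in[0,T]\times F$. The same holds in the limit, so $\phi_{-t}\psi_t$ maps $F$ smoothly into $F$.

The process $\phi_{-t}\psi_t(x)$ is a diffusion on $F$ with generator $A_t=\frac\varepsilon2\sum_j(X_j^t)^2$. Its transition kernel $K_h$ from time $T/2-h$ to time $T/2+h$ satisfies
$$\partial_hK=(A_{T/2-h})_xK+(A_{T/2+h}^*)_{x'}K$$
as a distribution on $(0,\infty)\times F\times F$. Since $\partial_tX_j^t=\phi_t^*[X_0,X_j]$, the fields in this sum-of-squares equation and their brackets span the whole tangent space. By Hörmander's theorem [7], $K$ is smooth. Take $h=T/2$ and apply $\phi_T$. ∎

### A.3. Proof of Lemma A.2

The fields $X_1,\dots,X_n$ are tangent to the leaves, and $X_0$ preserves the foliation. So $\mathcal L$ has the form (2). Likewise, $\mathcal L'$ has that form for its own foliation, whose data we denote by $\mathcal I'$, $k'$ and $\Omega'$.

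Let $x\in\Omega\cap\Omega'$. By Lemma A.1, the common transition law from $x$ is absolutely continuous both on a $k$-dimensional leaf and on a $k'$-dimensional leaf. Hence $k=k'$. Two $k$-dimensional submanifolds have the same tangent space at almost every common point. So $\mathcal I=\mathcal I'$ at $\psi_{\Delta t}(x)$, almost surely.

Since $\psi_{\Delta t}$ is a diffeomorphism, Fubini's theorem gives $\mathcal I=\mathcal I'$ almost everywhere. By continuity they agree on $\Omega\cap\Omega'$. This set is dense in $\Omega$, so $\mathcal L'$ has the form (2) in every box of $\Omega$.

Finally, both generators commute with $P_{\Delta t}=P'_{\Delta t}$. ∎

### A.4. Proof of Lemma A.3

The time-$T$ map of an ergodic flow is ergodic for all but countably many $T$ [13]. It remains to check visibility.

For small $T$, apply the bound $\|P_Tf-f\|_{C^3}\le CT\|f\|_{C^5}$ to cutoff monomials centred at $x$. It shows that every point is visible through $\mathbb S$. It also shows that every point of a fixed compact subset of $\Omega$ is visible through $\Omega$. Choosing that subset with positive $\nu$-measure proves the second assertion.

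For the first assertion, write $\mathcal L_\varepsilon$ and $P^\varepsilon_T$ to display the intensity. We claim that $\varepsilon\mapsto\partial^\alpha P_T^\varepsilon f(x)$ is real-analytic on $(0,\infty)$ for every $f\in C_c^\infty$.

Let $\Lambda$ be the Fourier multiplier $(1+|\xi|^2)^{q/2}$, and put $W_j=\Lambda X_j\Lambda^{-1}$. The operator $W_j+W_j^*$ has order zero and is bounded on $L^2$. Moreover,
$$\langle W_j^2v,v\rangle=-\|W_jv\|^2+\langle W_jv,(W_j+W_j^*)v\rangle .$$
For complex $\varepsilon$ with $\operatorname{Re}\varepsilon>0$, Young's inequality now gives
$$\operatorname{Re}\langle\mathcal L_\varepsilon u,u\rangle_{H^q}\le C_q\Big(1+\frac{|\varepsilon|^2}{\operatorname{Re}\varepsilon}\Big)\|u\|_{H^q}^2 .$$

Let $\pi_M$ be the projection onto frequencies $|\xi|\le M$. The functions $\exp(t\,\pi_M\mathcal L_\varepsilon\pi_M)\pi_Mf$ are entire in $\varepsilon$. By the last estimate they are bounded in every $H^q$, uniformly in $M$ and $t\le T$, and locally uniformly on $\{\operatorname{Re}\varepsilon>0\}$. For real $\varepsilon$, every limit point is a bounded classical solution of $\partial_tu=\mathcal L_\varepsilon u$ with initial value $f$. By Itô's formula it equals $P_t^\varepsilon f$. Vitali's theorem proves the claim.

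By Duhamel's formula, $P^\varepsilon_Tf\to f\circ\phi_T$ in $C^3$ as $\varepsilon\downarrow0$. Given $T>0$ and $x\in\Omega$, choose functions $f_i\in C_c^\infty(\Omega)$ such that the $3$-jets of the $f_i\circ\phi_T$ at $x$ form a basis. The determinant of the jets of the $P_T^\varepsilon f_i$ is analytic in $\varepsilon$ and nonzero for small $\varepsilon$. So in any compact subinterval of $(0,\infty)$, the point $x$ fails to be visible through $\Omega$ at time $T$ for only finitely many $\varepsilon$.

Let $B_\varepsilon$ be the set of pairs $(T,x)$ at which this visibility fails. Suppose that $B_\varepsilon$ has positive measure under $e^{-T}dT\otimes\nu$ for uncountably many $\varepsilon$. Then infinitely many intensities in one compact interval have sets of measure at least some $\delta>0$. Some pair $(T,x)$ lies in infinitely many of these sets, which contradicts the preceding paragraph. Fubini's theorem completes the proof. ∎

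### A.5. Proof of Lemma A.4

Put $x_j=\zeta_{-jT}$ for $j\ge0$, and let $F_j$ be the leaf through $x_j$. By admissibility, Birkhoff's theorem and Lemma A.1, we can fix a realization for which:

- $x_0$ is visible through $\Omega$, and every $x_j$ is visible through $\mathbb S$;
- $\phi_T(F_{j+1})=F_j$ for every $j$;
- the sequence $(x_j)$ is dense in $\operatorname{supp}\nu$.

We shall impose at most $N$ linear conditions on $D\in\mathcal C(T)$ that force its coefficient vector $w$ to vanish on $\operatorname{supp}\nu$. The first $m$ conditions are $w(x_0)=0$. If $k=0$, they already give $w=0$ on $F_0$, and we go to Step 4. Otherwise, put $F'=\phi_T(F_0)$ and let $p$ be the density on $F_0\times F'$.

*Step 1: separating plaques.* A leaf may be dense, so some care is needed in passing between ambient and leafwise test functions. Let $f$ be smooth with compact support in a box, and let $\chi$ be a bounded Borel function of $z$. Then $\chi f$ is smooth along each leaf.

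Let $\ell$ be a combination of first and second derivatives along $F_0$ at a point $x$. Since $\psi_T$ locally maps plaques into plaques, differentiation under the expectation gives
$$\ell\,P_T(\chi f)=\mathbb E\big[\chi(z(\psi_Tx))\,\ell(f\circ\psi_T)\big],\tag{5}$$
where the integrand is zero if $\psi_Tx$ lies outside the box. The right side is continuous under bounded pointwise convergence of $\chi$.

*Step 2: choosing finitely many points.* Suppose that such an $\ell$, based at $x_0$, annihilates $p(\cdot,x')$ for every $x'\in F'$. Then (5) vanishes when $\chi$ is the indicator of finitely many plaques of $F'$. The leaf meets the box in countably many plaques, so passing to the limit gives $\ell P_Tf=0$. By a partition of unity this holds for all $f\in C_c^\infty(\Omega)$. Visibility then gives $\ell=0$.

We can therefore choose at most $m$ points $x'_i\in F'$ such that the vectors of first and second leafwise derivatives of the functions $p(\cdot,x'_i)$ form a basis at $x_0$. They remain a basis on a neighbourhood $U$ of $x_0$ in $F_0$.

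We require the $2$-jet of $w$ to vanish at every $x'_i$. This adds at most $m^2(m+1)$ conditions. The operator $D$ is now tangent to both $F_0$ and $F'$.

*Step 3: vanishing on one leaf.* Apply $DP_T=P_TD$ to $\chi f$, where $\chi$ runs through smooth functions converging boundedly and pointwise to the indicator of one plaque of $F'$. On $F'$ we have $D(\chi f)=\chi Df$, and (5) controls the other side. In the limit, the commutation identity holds on $F_0$ for every test function supported in a plaque of $F'$. Equivalently,
$$D_xp(x,x')=D^*_{x'}p(x,x')\qquad\text{on }F_0\times F',$$
where the adjoint is taken on $F'$.

At $x'=x'_i$ the right side is zero, because the $2$-jet of $w$ vanishes there. Step 2 then gives $w=0$ on $U$. Since $w$ is analytic on the connected leaf $F_0$, it vanishes on all of $F_0$.

*Step 4: propagation.* Suppose that $w=0$ on $F_j$. For $x\in F_{j+1}$ we have $\psi_T(x)\in F_j$, so
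$$DP_Tf(x)=P_TDf(x)=0\qquad\text{for all }f\in C_c^\infty .$$
All points near $x_{j+1}$ are visible, so $w$ vanishes near $x_{j+1}$ in $F_{j+1}$. By analyticity it vanishes on $F_{j+1}$. Induction gives $w(x_j)=0$ for all $j$, and hence $w=0$ on $\operatorname{supp}\nu$. ∎

### A.6. Proof of Theorem 3.2

Let $D=\mathcal L'-\mathcal L$. It commutes with $\mathcal L$, and therefore with every $P_t$.

(a) Put $Gf=\frac1{\Delta t}\int_0^{\Delta t}P_tP'_{\Delta t-t}f\,dt$. Duhamel's formula gives
$$0=(P'_{\Delta t}-P_{\Delta t})f=\int_0^{\Delta t}P_tDP'_{\Delta t-t}f\,dt=\Delta t\,DGf .$$
For $\Delta t\le1$ we have $\|Gf-f\|_{C^2}\le C(d,K)\Delta t\,\|f\|_{C^4}$. Taking cutoff monomials centred at $x$ yields $|w(x)|\le C(d,K)\Delta t\,|w(x)|$. Hence $w=0$ when $\Delta t$ is small.

(b) Here $\mathcal L'=c\mathcal L$ with $c\ge0$, so $P_{c\Delta t}=P_{\Delta t}$. Suppose that $c\ne1$, and put $\tau=|c-1|\Delta t$. Then $P_{t+\tau}=P_t$ for all $t\ge\Delta t$.

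Choose $T\ge\Delta t$ that is admissible for every $\nu_i$. Let $u=P_Tf$ with $f\in C_c^\infty$, and let $\lambda$ be the law at time $T$ of the process started from a positive density. Then $P_\tau u=u$ and $\lambda P_\tau=\lambda$, so
$$0=\int\big(P_\tau(u^2)-(P_\tau u)^2\big)\,d\lambda=\int_0^\tau\!\!\int|\sigma^\top\nabla P_{\tau-t}u|^2\,d(\lambda P_t)\,dt .$$
Each $\lambda P_t$ has full support, because the flow consists of diffeomorphisms. Thus $\sigma^\top\nabla P_Tf\equiv0$ for all $f$. Visibility and (4) give $\sigma\equiv0$, a contradiction.

(c) Here $k=0$, so Lemma A.2 shows that $D$ is a vector field. Its flow commutes with $\phi_t$. The time-$\Delta t$ maps of $X_0+D$ and $X_0$ therefore agree exactly when that of $D$ is the identity. ∎

### A.7. Proof of Proposition 3.5

Suppose that $[\mathcal L,D]=0$ with $D=\mathcal L_{u,S}$ analytic. The third-order terms give $\partial_1S=0$. For $j\ge2$, the coefficient of $\partial_j^2$ then gives
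$$\sum_{l\ge2}(\partial_lS_{jj})\,b_l-2\sum_{l\ge1}S_{lj}\,\partial_lb_j=0.\tag{6}$$

Consider the following functions of $x_1$ along the first coordinate axis:
$$b_l,\qquad \partial_ib_l,\qquad g_l:=b_lb_2+\tfrac12\,\partial_1b_2\int_0^{x_1}b_l\qquad(l\ge2,\ i\ge1).$$
If $b_l$ and $\partial_ib_l$, for $i,l\ge2$, are monomials whose exponents are distinct positive powers of ten, then the listed functions are nonzero multiples of distinct monomials. Some minor $\Pi$ of their Taylor coefficients is therefore a nonzero polynomial in a finite jet of $b$. When $\Pi\ne0$, the functions are linearly independent on every nearby parallel line.

On those lines, (6) gives $S_{lj}=0$ for $j\ge2$. We can thus write $D=c\mathcal L+Z$, where $\partial_1c=0$ and $Z$ is a vector field. The commutation identity becomes
$$(b\cdot\nabla c)\mathcal L+[\mathcal L,Z]=0.$$
Its second-order terms give $\partial_1Z_j=0$ for $j\ge2$, and $\partial_1Z_1=-\frac12b\cdot\nabla c$. The coefficient of $\partial_2$ then gives
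$$\sum_{l\ge2}(\partial_lc)\,g_l+\sum_{l\ge2}(\partial_lZ_2)\,b_l-\sum_{l\ge1}Z_l|_{x_1=0}\;\partial_lb_2=0 .$$
Linear independence yields $\nabla c=0$ and $Z=0$. So $D$ is a constant multiple of $\mathcal L$ on an open set, and by analyticity everywhere. ∎

### A.8. Proof of Theorem 4.1

We use the following theorem [10]. Suppose that finitely many elements of $\mathcal B$ generate all of $\mathcal B$ over $C_b^\infty$. Then for $W_1,\dots,W_j\in\mathcal B$ there are $C$ and $\kappa$ such that
$$\|W_1\cdots W_jP_tf\|_\infty\le Ct^{-\kappa}\|f\|_\infty\qquad(0<t\le1,\ f\in C_b^\infty).$$
By Assumption 2, $X_0$ is a combination of elements of $\mathcal B$. Hence
$$\|\mathcal LP_\tau f\|_\infty\le C_\tau\|f\|_\infty\qquad(0<\tau\le1).\tag{7}$$

Put $w=\theta'-\theta$, $D=\mathcal L'-\mathcal L$ and $e=\hat\theta'-\hat\theta$. Fix $z\in\mathbb R^d$, and define
$$q(x)=\big(x-z,\ (x-z)(x-z)^\top\big),\qquad H(x)(u,S)=\big(u,\ S+(x-z)u^\top+u(x-z)^\top\big).$$
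Direct computation gives $\mathcal Lq=H\theta$ and $P_{\Delta t}q-q=\Delta t\,H\hat\theta$, and likewise for the primed model. By Duhamel's formula,
$$He=\frac1{\Delta t}\int_0^{\Delta t}P_t\,g_{\Delta t-t}\,dt,\qquad g_t:=DP'_tq .\tag{8}$$

Here $g_0=Hw$ and $\partial_tg_t=DP'_t(H\theta')$. Write $\langle x\rangle=1+|x-z|$. The moment bounds for the flows give
$$|\partial_tg_t(x)|\le C\|w\|_\infty\langle x\rangle,\qquad P_t\langle\cdot\rangle\le C\langle\cdot\rangle\qquad(t\le1),$$
with $C$ independent of $z$ and $\Delta t$.

Let $A=\frac1{\Delta t}\int_0^{\Delta t}P_t\,dt$. Equation (8) gives
$$Ag_0=He+O\big(\Delta t\,\|w\|_\infty\langle x\rangle\big).\tag{9}$$
Applying $\mathcal L$ to (8) and integrating by parts in $t$ gives
$$(P_{\Delta t}-I)g_0=\Delta t\,\mathcal L(He)+O\big(\Delta t\,\|w\|_\infty\langle x\rangle\big).\tag{10}$$

Let $\Delta t\le\tau\le1/3$, and choose $T=J\Delta t\in[\tau,2\tau]$ with $J\in\mathbb N$. Since $g_0(z)=w(z)$, telescoping gives
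$$w(z)=P_TAg_0(z)-\sum_{j<J}P_{j\Delta t}(P_{\Delta t}-I)g_0(z)+P_T(I-A)g_0(z).$$
By (9) and (10), the first two terms are together at most $C\|e\|_{C^2}+C\tau\|w\|_\infty$.

In the last term, write $g_0=w+(H-I)w$. By (7), the part $w$ contributes at most $C_\tau\Delta t\,\|w\|_\infty$. The other part is bounded by $C|x-z|\,\|w\|_\infty$, so it contributes at most $C\sqrt\tau\,\|w\|_\infty$. Taking the supremum over $z$,
$$\|w\|_\infty\le C\|e\|_{C^2}+\big(C\sqrt\tau+C_\tau\Delta t\big)\|w\|_\infty .$$
Choose $\tau$, and then $\Delta_1$, so that the factor in parentheses is at most $1/2$. ∎

### A.9. Proof of Proposition 2.1

(a) Along the diffusion, $\vartheta(s_t)=\vartheta(s_0)+t$. The process generated by $h(\vartheta)^{-1}\mathcal L$ traverses the same path and reaches $s_t$ at time $\int_0^th(\vartheta(s_0)+u)\,du$. This integral equals $\Delta t$ when $t=\Delta t$, so the transitions agree. The commutator $[\mathcal L,h(\vartheta)^{-1}\mathcal L]=(1/h)'(\vartheta)\,\mathcal L$ is nonzero.

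(b) Take $\mathcal A=\{-1,1\}$, the reward $r(x,y)=x$, and the generators
$$\mathcal L_\pm^a=\Big(1\pm\tfrac a2\cos\tfrac{2\pi x}{\Delta t}\Big)^{-1}\big(\partial_x+\tfrac12\partial_y^2\big).$$
By (a), the two systems have the same transitions.

Under a feedback policy $\pi$ started at the origin, both processes are time changes of the curve $(x,B_x)$. They reach level $x$ at the times $x\pm v(x)$, where
$$v(x)=\tfrac12\int_0^x\pi(\xi,B_\xi)\cos\tfrac{2\pi\xi}{\Delta t}\,d\xi,\qquad |v(x)|\le v^*(x):=\tfrac12\int_0^x\big|\cos\tfrac{2\pi\xi}{\Delta t}\big|\,d\xi .$$
Their values are $\beta^{-1}\mathbb E\int_0^\infty e^{-\beta(x\pm v(x))}dx$. The average of the two values is therefore at most $\beta^{-1}\int_0^\infty e^{-\beta x}\cosh(\beta v^*)\,dx$.

In either system, always choosing the faster action attains $\beta^{-1}\int_0^\infty e^{-\beta x+\beta v^*}dx$. So in one of the two systems the policy loses at least
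$$\beta^{-1}\int_0^\infty e^{-\beta x}\sinh(\beta v^*(x))\,dx>0 .\qquad∎$$
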